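# Collaborative Bayesian Optimization via Verification: Near-Optimal Regret around Every Objective

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Agents that optimize related black-box functions can lend each other promising designs. Chen et al. (2025) built a constrained Gaussian process method on this idea and proved regret $\tilde O(\gamma_T\sqrt T)$ under arbitrary heterogeneity. We determine how much an agent can gain from collaboration while keeping a guarantee of this kind. The answer is a *verification cost*, the regret of the cheapest experiment that confirms the objective to a chosen tolerance. Up to logarithmic factors, our algorithm pays this cost, the regret of the best design borrowed in each round, and a dimension-free term. We prove a matching lower bound for every continuous kernel and around every objective, even when collaborators may share all their data. For Hölder kernels, one choice of tolerance improves the worst-case regret to $\tilde O(\sqrt{T\gamma_T})$. Another keeps the original guarantee and removes $\gamma_T$ from the regret whenever a collaborator lends good designs.

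**KEYWORDS:** Collaborative Bayesian optimization; Constrained Gaussian processes; Instance-dependent regret

## 1. Introduction

Bayesian optimization (BO) searches for the best design of a process through a sequence of costly, noisy experiments. When several laboratories or factories study similar processes, much of this work is duplicated. An agent that has found a good design can pass it on without disclosing any measurements.

The receiving agent cannot take the design on trust, because its own objective may be different. Chen et al. (2025) address this by turning borrowed designs into constraints on a Gaussian process ($\mathcal{GP}$) and rejecting implausible constraints. Their Theorem 4 shows that the resulting algorithm, $\mathcal{CGP}$-UCB, has regret $\tilde O(\gamma_T\sqrt T)$ whatever the collaborators send. Here $T$ is the budget and $\gamma_T$ is the maximum information gain.

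This bound exceeds the minimax rate by a factor of about $\sqrt{\gamma_T}$. It is also the same for easy and hard objectives, and for helpful and hostile collaborators. We therefore ask: if an agent must keep its average regret of order $\tau$ under arbitrary heterogeneity, how small can its regret be on a given objective when the collaborators are helpful?

*Contributions.* We answer this question through a verification cost $\Gamma(f,\tau)$.

(a) *Algorithm:* We add a verification step to the constrained $\mathcal{GP}$ framework, with an acquisition function (AF) computed from fantasy models. Agents still exchange only designs.

(b) *Robustness:* Under arbitrary heterogeneity, the regret is $\tilde O(\Gamma(f,\epsilon))+3T\epsilon$ for all $\epsilon\ge\tau$ at once. For small enough $\tau$ this is at most $\tilde O(\sqrt{T\gamma_T})$, and it can be polynomially smaller.

(c) *Gain:* With at most $N_{\max}$ borrowed designs per round, the regret is also at most $\tilde O(\Gamma(f,\tau)+\sqrt{N_{\max}T})$ plus a constant times the regret of the best design of each round.

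(d) *Optimality:* For every kernel and every $f$, any method that guarantees average regret of order $\tau$ pays order $\Gamma(f,\tau)$ near $f$, up to an additive $\sqrt T$. Section 5 states the constant-factor slack in this comparison.

## 2. Related Work

The rate $\gamma_T\sqrt T$ comes from the analysis of GP-UCB (Srinivas et al. 2010; Chowdhury and Gopalan 2017). Valko et al. (2013) obtained $\tilde O(\sqrt{T\gamma_T})$ for a single agent, as did Camilleri, Katz-Samuels, and Jamieson (2021) and Li and Scarlett (2022). Scarlett, Bogunovic, and Cevher (2017) gave a matching lower bound for Matérn kernels, and Ma and Scarlett (2026) did so, up to logarithms, for all non-constant continuous kernels. Xu (2026) showed that two calibrations of GP-UCB can have linear regret where the minimax regret is sublinear. Since $\mathcal{CGP}$-UCB reduces to GP-UCB when nothing is borrowed, we modify the algorithm as well as the analysis.

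Guarantees for collaborative BO under heterogeneity typically recover the single-agent GP-UCB or Thompson sampling rate. Dai, Low, and Jaillet (2020) and Chang et al. (2026) let collaboration fade over time, and Wei, Li, and Wang (2026) bound the influence of the shared guidance. In the bandit literature, Lattimore (2015) found the price of favoring one arm, and Cutkosky et al. (2022) studied untrusted hints in linear bandits. Both describe trade-offs in the worst case over objectives.

Bounds for a given objective begin with the asymptotic allocation programs of Graves and Lai (1997) and Lattimore and Szepesvári (2017). Wagenmaker, Katz-Samuels, and Jamieson (2021) solve such a program in phases, with each gap padded by the current accuracy. Our cost is a regularized form of their program, and we use their phase structure. Their finite-time bounds depend on Gaussian widths of near-optimal sets and include terms quadratic in the feature dimension.

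The closest result for kernels is that of Shekhar and Javidi (2022), who ask how well an algorithm with a given worst-case rate can do on a given function. They treat one agent and Matérn kernels, and their upper and lower bounds differ in general. To our knowledge, matching bounds around every objective have not been published for general kernels, with or without collaborators.

## 3. Setup and Notation

There are $N$ agents, each with its own objective. We fix one agent and drop its index. The design space $\mathcal X\subset\mathbb R^D$ is compact, and the kernel $k$ is continuous with $k(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space. Write $\phi_x=k(x,\cdot)$ and $\|h\|_V^2=\langle h,Vh\rangle$.

Before round $t\le T$, where $T\ge2$, the agent receives a set $E_t$ of at most $N_{\max}\le N$ designs. This set may depend on the agent's objective $f$ and on the entire past. The agent then selects $x_t$ and observes $f(x_t)+\xi_t$. The gap and the cumulative regret are
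$$\Delta(x)=\max_{\mathcal X}f-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$
Let $\gamma_T$ be the larger of $1$ and $\max\frac12\log\det(I+\mathbf K)$, where $\mathbf K$ ranges over Gram matrices of $T$ designs.

## 4. Methodology

An agent that is handed an optimal design must still check that nothing much better exists. We first define the cost of this check, then show how to carry it out without knowing $f$, and finally bring in the borrowed designs. All proofs are in the supplementary materials.

### 4.1. The Cost of Verification

An *allocation* is a finite measure $m$ on $\mathcal X$ that counts experiments. For $b>0$, set
$$A_m=\int\phi_z\otimes\phi_z\,dm(z),\qquad V_{b,m}=b^{-2}I+A_m,$$
$$\sigma_{b,m}(x)=\|\phi_x\|_{V_{b,m}^{-1}}=\max\Big\{h(x):\ \frac{\|h\|^2}{b^2}+\int h^2dm\le1\Big\}.\tag{1}$$
This is the posterior standard deviation under the prior $\mathcal{GP}(0,b^2k)$ with unit noise. The *verification cost* at accuracy $\epsilon>0$ is
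$$\Gamma_b(f,\epsilon)=\inf\Big\{\int(\Delta+\epsilon)\,dm:\ \sigma_{b,m}(x)\le\Delta(x)+\epsilon\ \text{ for all }x\in\mathcal X\Big\}.\tag{2}$$
Each design must be known to within its padded gap $\Delta+\epsilon$, and each experiment is charged its padded gap. The cost is nondecreasing in $b$. For compact $S\subseteq\mathcal X$, we define $\Gamma^S_b$ by replacing $\mathcal X$ with $S$ throughout, including in $\Delta$.

Both of our main bounds use the next lemma. It replaces part of an allocation at a price that depends on the effective dimension of that part, however large its mass.

**Lemma 1 (Replacement).** *Let $V_0=V_{b,m_0}$, $V=V_0+A_{m_1}$ and $d=\operatorname{tr}(V^{-1}A_{m_1})$. Let $v>0$ be continuous on a compact set $S$, with $\|\phi_x\|_{V^{-1}}\le v(x)$ on $S$. Then some allocation $u$ on $S$ satisfies*
$$\int v^2du\le16d\qquad\text{and}\qquad\sigma_{b,m_0+u}\le2v\ \text{ on }S.$$

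**Property 2 (Size of the Cost).** *The cost $\Gamma^S_b(f,\epsilon)$ is finite, and:*

*(a) $\Gamma^S_{b/2}(f,\epsilon')\le128\,\Gamma^S_b(f,\epsilon)$ for all $\epsilon'\ge\epsilon$;*

*(b) $\Gamma^S_b(f,\epsilon)\le3\gamma_T/\epsilon$ if $\epsilon\ge3b\sqrt{\gamma_T/T}$;*

*(c) $\Gamma^S_b(f,\epsilon)\le|S|/\epsilon$ if $S$ is finite.*

Part (a) is not immediate, because a coarser accuracy relaxes the constraints in (2) but raises the charge for near-optimal designs. It lets an agent approach the final accuracy in steps without overpaying on the way.

### 4.2. Verifying with Fantasy Models

The agent has a bound $B\ge1$ on $\|f\|$, a tolerance $\tau\ge1/T$ and a confidence level $\delta\in(0,1)$. Take a smallest set $\mathcal X_0\subseteq\mathcal X$ with a measurable map $\pi:\mathcal X\to\mathcal X_0$, equal to the identity on $\mathcal X_0$, such that $\|\phi_x-\phi_{\pi(x)}\|\le\tau/(34B)$. Set
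$$\beta=80B,\qquad\lambda=\big\lceil2\log(8|\mathcal X_0|N^2T^2/\delta)\big\rceil.$$
If $k$ is Hölder continuous, as the squared exponential and Matérn kernels are, then $\lambda=O(\log(NT/\delta))$ for a fixed kernel and domain.

The routine VERIFY$(S,\tau')$ is called in two ways. In the first, $S=\mathcal X$, $\tau'=\tau$ and $S_0=\mathcal X_0$. In the second, $S$ is finite, $\tau'=1/T$, $S_0=S$ and $\pi$ is the identity.

The routine works in phases $\ell=0,1,\dots$, starting from the estimate $\mu_0=0$. Define
$$\epsilon_\ell=8B\,2^{-\ell},\quad\kappa_\ell=\max_S\mu_\ell+\epsilon_\ell,\quad w_\ell=\kappa_\ell-\mu_\ell,\quad\mathcal P_\ell=\{x\in S:w_\ell(x)\le2\epsilon_\ell\}.$$
Thus $w_\ell$ estimates the padded gap, and $\mathcal P_\ell$ is the set of plausible designs. The routine returns $\mathcal P_\ell$ as soon as $\epsilon_\ell<\tau'$.

Within a phase, let $\Sigma$ be the posterior covariance of $\mathcal{GP}(0,k)$ with nugget $\lambda$, given the verification designs chosen so far in that phase. Write $\sigma^2(x)=\Sigma(x,x)$. The constraint $f(x)\ge\kappa_\ell$ has not yet been rejected at the points
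$$O=\{x\in S_0:\ \mu_\ell(x)+\beta\sigma(x)>\kappa_\ell\}.$$
For $x\in O$, condition $\mathcal{GP}(\mu_\ell,\Sigma)$ on $f(x)=\kappa_\ell$, the most likely value under the constraint. The resulting fantasy model has mean $\mu_\ell+h_x$, where
$$h_x(z)=w_\ell(x)\,\Sigma(x,z)/\sigma^2(x).$$
Our AF measures how much these models disagree with $\mu_\ell$ per unit of regret:
$$\alpha(z)=\frac1{w_\ell(z)}\sum_{x\in O}q_x\,h_x(z)^2,\qquad q_x=\exp\Big(-\frac{\lambda\,w_\ell(x)^2}{\beta^2\sigma^2(x)}\Big).\tag{3}$$
Exponential weights over the closest alternatives follow the information-directed sampling of Kirschner et al. (2021).

While $O$ is nonempty, the routine repeats three steps.

1. Choose, by a fixed rule, a *verification design* $z\in S$ with $\alpha(z)\ge\frac12\sup_S\alpha$.
2. Spend $\lceil w_\ell(z)/\epsilon_\ell\rceil$ *free rounds* on arbitrary designs in $\mathcal P_\ell$.
3. Run one experiment at $z$, and update $\Sigma$ and $O$.

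When $O$ is empty, it sets $\mu_{\ell+1}=\hat\mu\circ\pi$. Here $\hat\mu$ is the posterior mean of $\mathcal{GP}(0,k)$ with nugget $\lambda$, given this phase's verification data.

### 4.3. Borrowing Designs

The output of VERIFY serves as the rejection rule for borrowed designs.

> **Algorithm 1: Collaborative BO via Verification** (each agent, stopped at round $T$)
>
> Run VERIFY$(\mathcal X,\tau)$ and call its output $\mathcal P$. Let $t_1$ be the next round.
>
> **for** each epoch starting at round $t=t_1,2t_1,4t_1,\dots$ **do**
> - Draw $\lambda$ rounds $s$ independently and uniformly from the integers in $(t/2,t]$.
> - Let $Z$ consist of one fixed point of $\mathcal P$ and all designs of the drawn sets $E_s$ that lie in $\mathcal P$.
> - Run VERIFY$(Z,1/T)$ for $t$ rounds. If it finishes early, use arbitrary designs from its output.

### 4.4. Practical Guidance

At least half of all rounds are free or follow a finished call. In these rounds the agent may maximize any AF of Chen et al. (2025) over the current plausible set, using all its data and constraints. Outgoing messages are unrestricted, so their rule of lending the lower confidence bound maximizer can be kept. The set $\mathcal X_0$ can be exponentially large in $D$, and we make no claim of computational efficiency.

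## 5. Theoretical Analysis

We use the norm and noise assumptions of Chen et al. (2025). Nothing is assumed about the relation between the agents' objectives.

**Assumption 1.** $f\in\mathcal H$ and $\|f\|\le B$.

**Assumption 2.** Each $\xi_t$ is 1-sub-Gaussian conditionally on everything determined before it is observed, at any agent.

Collaborators may react to the agent's noise, which would normally widen confidence bounds by a factor $\sqrt{\gamma_T}$. Here all verification designs of a phase are determined when the phase starts, so this factor does not arise. The remaining task is to show that the greedy rule (3) competes with the best allocation for the unknown $f$.

**Theorem 3 (Generalization Bound and Cost of a Phase).** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$, the following hold for every agent, every call of VERIFY and every $\ell$ it reaches. Gaps are taken on the set $S$ of that call.*

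*(a) $|\mu_\ell-f|\le(\Delta+\epsilon_\ell)/8$ on $S$, and $\{\Delta\le\frac35\epsilon_\ell\}\subseteq\mathcal P_\ell\subseteq\{\Delta\le\frac53\epsilon_\ell\}$.*

*(b) The gaps of the first $t$ rounds of phase $\ell$ sum to at most $\min\{360\beta^2\lambda\,\Gamma^S_{2\beta}(f,\epsilon_\ell),\ 3t\epsilon_\ell\}$.*

We measure the quality of the collaborators in round $t$ by
$$\rho_t=\min\Big\{\tau,\ \min_{x\in E_t}\Delta(x)\Big\},$$
with $\rho_t=\tau$ if $E_t$ is empty. One good design makes $\rho_t$ small, and it may come from a different collaborator in each round. In this section, $C$ denotes constants that depend only on $B$.

**Theorem 4 (Regret Bound for Algorithm 1).** *Let $b=320B$. Under Assumptions 1 and 2, with probability at least $1-\delta$, every agent satisfies both*
$$R_T\le\inf_{\epsilon\ge\tau}\big\{C\lambda\log(T)\,\Gamma_b(f,\epsilon)+3T\epsilon\big\}\tag{4}$$
*and*
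$$R_T\le C\lambda^2\Big(\Gamma_b(f,\tau)+\sqrt{T\min\{N_{\max},\gamma_T\}}\Big)+12\sum_{t=1}^T\rho_t.\tag{5}$$

To compare this with Chen et al. (2025), take $\tau=3b\theta\sqrt{\gamma_T/T}$ with $\theta\ge1$ and apply Property 2(b). For Hölder kernels we obtain the following rates, up to logarithmic factors.

| Method | Arbitrary collaborators | Helpful collaborators |
|---|---|---|
| $\mathcal{CGP}$-UCB | $\gamma_T\sqrt T$ | no better bound given |
| Algorithm 1, $\theta=1$ | $\sqrt{T\gamma_T}$ | $\Gamma_b(f,\tau)+\sqrt{N_{\max}T}+\sum_t\rho_t$ |
| Algorithm 1, $\theta=\sqrt{\gamma_T}$ | $\gamma_T\sqrt T$ | $\sqrt{N_{\max}T}+\sum_t\rho_t$ |

The number of agents enters (4) only through a logarithm. Without Hölder continuity, these tolerances still give $\log|\mathcal X_0|=O(\gamma_T\log T)$, as shown in Section S.2. Hence (4) with $\theta=\sqrt{\gamma_T}$ recovers $\tilde O(\gamma_T\sqrt T)$ for every continuous kernel.

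We next show that the verification cost cannot be avoided. Fix any behavior of the collaborators, who may send raw data or a complete description of a function. Together with the agent's own rule, this defines a *policy* that accesses the agent's true objective only through the agent's responses. A guarantee under arbitrary heterogeneity must continue to hold when that objective changes and the policy does not. We write $\mathbb E_gR_T$ for the expected regret when the objective is $g$.

**Theorem 5 (Lower Bound around Every Objective).** *Let the noise be independent $\mathcal N(0,1)$. For every $f\in\mathcal H$, $b>0$, $a\in(0,1/8]$ and $\tau\ge T^{-1/2}$, there is an $f'$ with*
$$\|f'-f\|\le ab\qquad\text{and}\qquad|f'-f|\le a(\Delta+\tau)$$
*such that the following holds. Any policy with $\mathbb E_gR_T\le T\tau/3$ for all $\|g-f\|\le3b$ satisfies*
$$\mathbb E_{f'}R_T\ge10^{-6}a\,\big(\Gamma_b(f,\tau)-128/\tau\big).$$

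The function $f'$ is chosen before the policy, so the bound holds even if the collaborators announce $f'$ exactly. Some perturbation is necessary, since every policy has zero regret at $f=0$.

**Corollary 6 (Optimality).** *Let the noise be as in Theorem 5, $\|f\|\le B/2$, $\delta=1/T$ and $\tau\ge C\lambda\sqrt{\gamma_T/T}$ with $C$ large enough. Put $\Gamma=\Gamma_{430B}(f,\tau)$ and*
$$\mathcal F=\{f':\ \|f'\|\le B,\ |f'-f|\le(\Delta+\tau)/8\}.$$

*(a) Algorithm 1 has expected regret at most $4T\tau$ for all objectives of norm at most $B$ and all collaborators. If every $E_t$ contains an optimal design, then*
$$\sup_{f'\in\mathcal F}\mathbb E_{f'}R_T\le C\lambda^2\big(\Gamma+\sqrt{N_{\max}T}\big).$$

*(b) Suppose a method has expected regret at most $T\tau/3$ for all objectives of norm at most $1300B$ and all collaborators. Then, however helpful its collaborators are,*
$$\sup_{f'\in\mathcal F}\mathbb E_{f'}R_T\ge10^{-9}\,\Gamma-\sqrt T.$$

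In this sense, lending one optimal design is nearly as useful to a robust agent as revealing the whole function. The match is up to the factor $\lambda^2$, the dimension-free term, and constant factors in the tolerance and the norm bound. For an irregular kernel, a constant change in $b$ can change $\Gamma_b$ substantially. For Matérn kernels it costs at most a logarithmic factor, as we show next.

## 6. The Gain from Collaboration under Matérn Kernels

Let $k$ be a Matérn kernel of smoothness $\nu$ on $[0,1]^D$. Let $M_f(s)$ be the number of balls of radius $s^{1/\nu}$ needed to cover $\{\Delta\le s\}$. Constants $c,C>0$ may now also depend on the kernel, on $D$, on $b$ and on the parameter $\omega$ below.

**Proposition 7 (Matérn Cost).** *For $\|f\|\le B$ and $\epsilon\le c$,*
$$c\sup_{\epsilon\le s\le c}\frac{M_f(s)}s\ \le\ \Gamma_b(f,\epsilon)\ \le\ C\sum_s\frac{M_f(s)}s,$$
*where the sum runs over $s=\epsilon,2\epsilon,4\epsilon,\dots$ up to the first value that is at least $2B$.*

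Since $M_f(s)\le Cs^{-D/\nu}$, the tolerance $\tau=T^{-\nu/(2\nu+D)}$ in (4) gives regret $\tilde O(T^{(\nu+D)/(2\nu+D)})$. This is the minimax rate (Scarlett, Bogunovic, and Cevher 2017).

Now let $\mathcal Q$ be the class of objectives with $\|f\|\le B$ and $\Delta(x)\ge\omega|x-x^*|^2$, where $x^*$ is the maximizer and $\omega>0$ is a small constant. Suppose $1\le\nu<2$ and put $\zeta=D(1/\nu-1/2)$. On $\mathcal Q$ we have $M_f(s)\le Cs^{-\zeta}$, so the same tolerance gives
$$\Gamma_b(f,\tau)\le C\,T^{(\nu+D-D\nu/2)/(2\nu+D)}\le C\sqrt T.$$
By (5), the regret on $\mathcal Q$ is $\tilde O(\sqrt{N_{\max}T})+12\sum_t\rho_t$.

**Proposition 8 (Limits on $\mathcal Q$).** *For large $T$ and $2\le M\le cT^{\zeta/(2+\zeta)}$, there are $M$ objectives in $\mathcal Q$ such that every policy, even one given the list of their maximizers, has expected regret at least $c\sqrt{MT}$ on one of them.*

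Taking $M=N_{\max}$ shows that the term $\sqrt{N_{\max}T}$ is needed in this range. Taking the largest $M$ shows that an agent working alone has worst-case regret at least of order $T^{(1+\zeta)/(2+\zeta)}$ on $\mathcal Q$. For $\nu=3/2$, one well-informed collaborator thus lowers the regret on $\mathcal Q$ from order $T^{(6+D)/(12+D)}$ to $\tilde O(\sqrt T)$. The agent keeps the minimax rate against hostile collaborators at the same time.

## 7. Conclusion

An agent that must remain safe under arbitrary heterogeneity has to verify its own objective. We identified the cost of doing so for every continuous kernel and around every objective, and showed that borrowed designs can remove nearly all other regret. These guarantees concern Algorithm 1 and do not sharpen the analysis of unmodified $\mathcal{CGP}$-UCB. Our constants are large and we have not tested the method empirically. Reducing the logarithmic factors and evaluating (3) without a net remain open.

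## Supplementary Materials

### S.1. Proof of Lemma 1

We use an exchange argument from D-optimal design (Fedorov 1972). Put
$$\psi_x=V^{-1/2}\phi_x/v(x),\qquad W_0=V^{-1/2}V_0V^{-1/2}.$$
Then $\|\psi_x\|\le1$, and $I-W_0$ is positive with trace $d$. Let $r\le2d$ be the number of its eigenvalues above $1/2$. Then $W_0^{-1}\preceq2I+Q$ for a positive operator $Q$ of rank $r$. If $r=0$, take $u=0$.

Otherwise let $M=8r$. By compactness, there are $z_1,\dots,z_M\in S$, with repetition allowed, that maximize $\det(I+G)$, where $G_{ij}=\langle\psi_{z_i},W_0^{-1}\psi_{z_j}\rangle$. Set
$$W=W_0+\sum_i\psi_{z_i}\otimes\psi_{z_i},\qquad l_i=\|\psi_{z_i}\|^2_{W^{-1}}.$$
We have $G\preceq G_1+G_2$ for positive semidefinite matrices with $\operatorname{rank}G_1\le r$ and $\operatorname{tr}G_2\le2M$. By Weyl's inequality, the $(j+r)$th largest eigenvalue of $G$ is at most the $j$th largest of $G_2$. Since $y/(1+y)$ is increasing and concave,
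$$\sum_il_i=\operatorname{tr}\,G(I+G)^{-1}\le r+\tfrac23M<\tfrac45M.$$

Choose $i$ with $l_i\le4/5$ and let $W'=W-\psi_{z_i}\otimes\psi_{z_i}$. The Sherman–Morrison formula gives $\|\psi_{z_i}\|^2_{W'^{-1}}=l_i/(1-l_i)\le4$. If $z_i$ is replaced by $x$, the determinant equals $1+\|\psi_x\|^2_{W'^{-1}}$ times a positive factor that does not depend on $x$. Maximality therefore yields
$$\|\psi_x\|^2_{W^{-1}}\le\|\psi_x\|^2_{W'^{-1}}\le4\qquad\text{for all }x\in S.$$
Let $u$ place mass $v(z_j)^{-2}$ at each $z_j$. Then $V^{1/2}WV^{1/2}=V_{b,m_0+u}$, so $\sigma_{b,m_0+u}\le2v$. Also $\int v^2du=M\le16d$. ∎

### S.2. Proof of Property 2

Mass $4/\epsilon^2$ at each point of a finite $\epsilon/(2b)$-net of $\{\phi_x:x\in S\}$ gives $\sigma_{b,m}\le\epsilon$. Hence the cost is finite.

(a) Let $m$ be feasible for $(b,\epsilon)$. Let $m_1$ be its restriction to $\{\Delta\le\epsilon'\}$ and $m_0=m-m_1$. Apply Lemma 1 with $v=\Delta+\epsilon'$. Here
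$$d=\int\sigma_{b,m}^2\,dm_1\le2\epsilon'\int(\Delta+\epsilon)\,dm_1.$$
Thus $\int v\,du\le16d/\epsilon'\le32\int(\Delta+\epsilon)\,dm_1$. Also $\int v\,dm_0\le2\int(\Delta+\epsilon)\,dm_0$. Since $V_{b/2,4(m_0+u)}=4V_{b,m_0+u}$, the allocation $4(m_0+u)$ is feasible for $(b/2,\epsilon')$. It costs at most 128 times as much as $m$.

(b) Let $v=\Delta+\epsilon$ and start from $m=0$. While some $x$ has $\sigma_{b,m}(x)>v(x)$, add mass $v(x)^{-2}$ at $x$. Each step costs at most $1/\epsilon$ and more than doubles $\det(I+b^2A_m)$. A step is possible only if $\epsilon<b$, in which case $j=\lceil b^2/\epsilon^2\rceil\le2b^2/\epsilon^2$.

Suppose $J=\lceil3\gamma_T\rceil\le4\gamma_T$ steps occur. Repeating each chosen design $j$ times gives $Jj\le T$ designs whose operator $\sum\phi\otimes\phi$ dominates $b^2A_m$. Hence $J\log2\le2\gamma_T$, which is false because $3\log2>2$. So fewer than $3\gamma_T$ steps occur.

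(c) Place mass $(\Delta(x)+\epsilon)^{-2}$ at each $x\in S$. ∎

*Size of the net.* Suppose $\tau\ge960B\sqrt{\gamma_T/T}$ and put $\eta=\tau/(136B)$. The construction in (b), with $f=0$, $b=1$ and $\epsilon=\eta$, gives fewer than $3\gamma_T$ features whose span lies within $\eta$ of every $\phi_x$. The unit ball of this span is covered by at most $(1+2/\eta)^{3\gamma_T}$ balls of radius $\eta$. The balls of radius $2\eta$ with the same centers cover all features. Choosing one feature from each ball that contains one gives a $4\eta$-net. Hence $\log|\mathcal X_0|=O(\gamma_T\log T)$.

### S.3. Proof of Theorem 3

*Confidence event.* We use the fixed-design argument of Vakili et al. (2021). The verification designs $z_i$ of a phase, and the rounds in which they are run, are determined when the phase starts. For a completed phase and $x\in S_0$, write $\hat\mu(x)=\sum_ic_iy_i$, where $y_i$ are the responses and $(c_i)=(\mathbf K+\lambda I)^{-1}(k(z_i,x))_i$. Expanding the square shows that
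$$\sigma^2(x)=\Big\|\phi_x-\sum_ic_i\phi_{z_i}\Big\|^2+\lambda\sum_ic_i^2.$$
The bias of $\hat\mu(x)$ is therefore at most $B\sigma(x)$. Conditionally on the start of the phase, its noise term exceeds $\sigma(x)$ in absolute value with probability at most $2e^{-\lambda/2}$.

Each agent has at most $T$ phases that contain an experiment, and always $|S_0|\le2|\mathcal X_0|NT\le e^\lambda$. A union bound shows that, with probability at least $1-\delta/2$,
$$|\hat\mu-f|\le2B\sigma\quad\text{on }S_0\tag{6}$$
at the end of every phase of every agent. We work on this event and write $v_\ell=\Delta+\epsilon_\ell$.

*Part (a).* The bound $|\mu_\ell-f|\le v_\ell/8$ holds for $\ell=0$ because $|f|\le B$. Suppose it holds for $\ell$. Then $|\max_S\mu_\ell-\max_Sf|\le\epsilon_\ell/8$, and so
$$\tfrac34v_\ell\le w_\ell\le\tfrac54v_\ell.\tag{7}$$
This gives both inclusions for $\mathcal P_\ell$.

At the end of the phase, $\sigma\le w_\ell/\beta$ on $S_0$. By (6) and (7), $|\hat\mu-f|\le v_\ell/32\le v_{\ell+1}/16$ on $S_0$. A phase is run only if $\epsilon_\ell\ge\tau'$, so $|f-f\circ\pi|\le\eta:=\epsilon_{\ell+1}/17$. On $S$ we conclude that
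$$|\mu_{\ell+1}-f|\le(v_{\ell+1}+\eta)/16+\eta\le v_{\ell+1}/8.$$

*Part (b).* We use a potential of the kind common in fractional packing and covering (Garg and Könemann 2007). Drop the index $\ell$, and write
$$\Gamma=\Gamma^S_{2\beta}(f,\epsilon),\qquad\Phi=\sum_{x\in O}q_x.$$
We have $\Sigma(x,\cdot)=U^{-1}\phi_x$ with $U=I+\lambda^{-1}\sum_i\phi_{z_i}\otimes\phi_{z_i}\succeq I$, so $\|\Sigma(x,\cdot)\|\le\sigma(x)$. For $x\in O$ this gives
$$\sup_z|h_x(z)|\le\|h_x\|\le w(x)/\sigma(x)<\beta.\tag{8}$$

Let $m$ be feasible for $\Gamma$. Since $h_x(x)=w(x)$, (1) gives
$$w(x)^2\le v(x)^2\Big(\frac{\|h_x\|^2}{4\beta^2}+\int h_x^2\,dm\Big).$$
By (7) and (8), $\int h_x^2\,dm\ge\frac9{16}-\frac14=\frac5{16}$. Summing with weights $q_x$,
$$\tfrac5{16}\Phi\le\int w\alpha\,dm\le\tfrac54\sup_S\alpha\int v\,dm.$$
Hence, whenever $O$ is nonempty, $\Gamma>0$ and the chosen design satisfies
$$\alpha(z)\ge\Phi/(8\Gamma).\tag{9}$$

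Adding $z$ lowers $\sigma^2(x)$ by $\Sigma(x,z)^2/(\lambda+\sigma^2(z))$. It therefore raises $w(x)^2/\sigma^2(x)$ by at least $h_x(z)^2/(2\lambda)$. By (8), $q_x$ is multiplied by at most
$$\exp\big(-h_x(z)^2/(2\beta^2)\big)\le1-h_x(z)^2/(4\beta^2).$$
The set $O$ can only shrink, so (9) shows that the new potential is at most
$$\Phi-\frac{w(z)\alpha(z)}{4\beta^2}\le\Phi\exp\Big(-\frac{w(z)}{32\beta^2\Gamma}\Big).$$

Initially $\Phi\le e^\lambda$, and $\Phi>e^{-\lambda}$ while $O$ is nonempty. As $w\ge\epsilon$, the phase has finitely many steps, and the values $w(z)$ over all steps but the last sum to at most $64\beta^2\lambda\Gamma$. For the last step, (8) gives $w(z)\alpha(z)\le\beta^2\Phi$, so (9) gives $w(z)\le8\beta^2\Gamma$. In total, $\sum w(z)\le72\beta^2\lambda\Gamma$.

A step consists of $j=\lceil w(z)/\epsilon\rceil\le2w(z)/\epsilon$ free rounds of gap at most $\frac53\epsilon$, followed by one round of gap at most $\frac43w(z)\le\frac43j\epsilon$. Its total gap is at most $5w(z)$. Every initial segment of a step also has average gap at most $3\epsilon$. Both bounds in (b) follow. ∎

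### S.4. Proof of Theorem 4

Work on the event of Theorem 3. Consider a call VERIFY$(S,\tau')$ and any $\epsilon\ge\tau'$. The call has at most $\log_2(16BT)$ phases.

Since $b=4\beta$, Theorem 3(b) and Property 2(a) show that each phase with $\epsilon_\ell\ge\epsilon$ costs at most $C\lambda\Gamma^S_b(f,\epsilon)$. Later phases cost at most $3\epsilon$ per round on average. Designs from the output have gap at most $3\epsilon$ by Theorem 3(a). So the first $t$ rounds have regret, relative to $\max_Sf$, at most
$$C\lambda\log(T)\,\Gamma^S_b(f,\epsilon)+3t\epsilon.\tag{10}$$
After the first call, Algorithm 1 uses only designs in $\mathcal P$. Thus (10) with $S=\mathcal X$ proves (4).

For (5), every phase of the first call has $\epsilon_\ell\ge\tau$, so that call costs at most $C\lambda^2\Gamma_b(f,\tau)$. If it finishes, let $\mathcal P=\mathcal P_L$, where $\epsilon_L<\tau$. In each later round, we split the gap into $\min_Z\Delta$ and the gap relative to $\max_Zf$.

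*The best design in $Z$.* For every drawn round $s$ we have $\min_Z\Delta\le3\rho_s$. Indeed, if $\rho_s\le\frac35\epsilon_L$, then the best design of $E_s$ has gap $\rho_s$ and lies in $\mathcal P$, hence in $Z$. Otherwise $\min_Z\Delta\le\frac53\epsilon_L\le3\rho_s$.

Consider the epoch starting at round $t$, and let $\bar\rho$ be the average of $\rho_s$ over $(t/2,t]$. At least half of these rounds have $\rho_s\le2\bar\rho$. Except with conditional probability $2^{-\lambda}$, one of them is drawn, and then
$$t\min_Z\Delta\le6t\bar\rho\le12\sum_{t/2<s\le t}\rho_s.$$
These intervals are disjoint across epochs, so the total is at most $12\sum_{t\le T}\rho_t$. The failure probability over all epochs and agents is at most $\delta/2$.

*Regret within $Z$.* There are at most $1+\log_2T$ epochs. By (10), for any $\epsilon\ge1/T$ they contribute at most
$$C\lambda^3\max_Z\Gamma^Z_b(f,\epsilon)+3T\epsilon.$$
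Since $|Z|\le2\lambda N_{\max}$, Property 2(c) with $\epsilon=\lambda^2\sqrt{N_{\max}/T}$ bounds this by $C\lambda^2\sqrt{N_{\max}T}$. Property 2(b) with $\epsilon=3b\lambda^2\sqrt{\gamma_T/T}$ bounds it by $C\lambda^2\sqrt{T\gamma_T}$. ∎

### S.5. Proof of Theorem 5

Write $v=\Delta+\tau$ and $\Gamma=\Gamma_b(f,\tau)$. We may assume $\Gamma>128/\tau$, since otherwise $f'=f$ works. Take a feasible $m$ of cost at most $2\Gamma$. Let $V=V_{b,m}$ and $\mathcal X_\tau=\{\Delta\le\tau\}$.

*Step 1: The perturbation.* Let $x_0$ maximize $f+\frac a{4\tau}\sigma_{b,m}^2$ over $\mathcal X_\tau$, and set
$$f'=f+\frac a{2\tau}V^{-1}\phi_{x_0}.$$
Ma and Scarlett (2026) use functions of the form $V^{-1}\phi_x$ in their minimax bound. Since $\sigma_{b,m}(x_0)\le2\tau$ and $V^{-1}\preceq b^2I$, we have $\|f'-f\|\le ab$. The Cauchy–Schwarz inequality gives $|f'-f|\le av$.

It follows that $|\max f'-\max f|\le a\tau$. The gap $\Delta'$ of $f'$ therefore satisfies
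$$|\Delta'-\Delta|\le v/4\ \text{ on }\mathcal X,\qquad\Delta'\ge v/4\ \text{ outside }\mathcal X_\tau.\tag{11}$$
For $x\in\mathcal X_\tau$, the choice of $x_0$ gives $f(x_0)-f(x)\ge\frac a{4\tau}\big(\sigma^2_{b,m}(x)-\sigma^2_{b,m}(x_0)\big)$. Adding the perturbation completes a square:
$$\Delta'(x)\ge f'(x_0)-f'(x)\ge\frac a{4\tau}\|\phi_x-\phi_{x_0}\|^2_{V^{-1}}.\tag{12}$$

*Step 2: A robust policy must verify.* Fix a policy as in the theorem. Let $p=\sum_t\mathbb P_{f'}(x_t\in\cdot)$, so that $\mathbb E_{f'}R_T=\int\Delta'dp$. We claim that
$$\sigma_{b,400p}\le v/2\quad\text{on }\mathcal X.\tag{13}$$
Suppose this fails at $x$. Multiplying the maximizer in (1) by $5/2$ gives an $h$ with
$$\|h\|\le\tfrac52b,\qquad\int h^2dp\le\tfrac1{64},\qquad h(x)>\tfrac54v(x)\ge\Delta'(x)+\tau.$$
Let $g=f'+h$. Then $\|g-f\|\le3b$ and $\max g\ge\max f'+\tau$. Along any trajectory, the regret for $g$ is thus at least $T\tau-\sum_t|h(x_t)|$.

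By the Cauchy–Schwarz inequality, $\mathbb E_{f'}\sum_t|h(x_t)|\le\sqrt T/8\le T\tau/8$. So the event $\sum_t|h(x_t)|\le T\tau/2$ has $\mathbb P_{f'}$-probability at least $3/4$. Also $\mathrm{KL}(\mathbb P_{f'}\|\mathbb P_g)=\frac12\int h^2dp\le\frac1{128}$. By Pinsker's inequality, the event has $\mathbb P_g$-probability at least $11/16$. Hence $\mathbb E_gR_T\ge\frac{11}{32}T\tau>T\tau/3$, a contradiction.

*Step 3: Replacing the near-optimal experiments.* The allocation $400p$ is feasible in (2), but its experiments in $\mathcal X_\tau$ may be charged far more than their regret. We replace them. Let $p_1$ be the restriction of $p$ to $\mathcal X_\tau$ and $p_0=p-p_1$. Set
$$m_0=m/4+400p_0,\qquad m_1=400p_1,\qquad\tilde V=V_{b,m_0+m_1}.$$
Then $\tilde V\succeq V/4$, and $\|\phi_x\|_{\tilde V^{-1}}\le v(x)/2$ by (13).

If $m_1\ne0$, let $\bar\phi$ be the mean of $\phi_x$ under the normalized measure $m_1$. Since $m_1(\mathcal X)\,\bar\phi\otimes\bar\phi\preceq A_{m_1}\preceq\tilde V$, we have $m_1(\mathcal X)\|\bar\phi\|^2_{\tilde V^{-1}}\le1$. The mean minimizes average squared distance, so (12) gives
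$$d:=\operatorname{tr}(\tilde V^{-1}A_{m_1})\le1+\int\|\phi_x-\phi_{x_0}\|^2_{\tilde V^{-1}}\,dm_1\le1+\frac{6400\tau}a\int\Delta'dp_1.$$
This bound also holds if $m_1=0$.

Lemma 1, applied with $v/2$, gives an allocation $u$ with $\int v\,du\le64d/\tau$ such that $m_0+u$ is feasible for $\Gamma$. Using (11) for $p_0$,
$$\Gamma\le\frac\Gamma2+1600\int\Delta'dp_0+\frac{64d}\tau\le\frac\Gamma2+\frac{64}\tau+\frac{409600}a\,\mathbb E_{f'}R_T.$$
Rearranging proves the theorem. ∎

### S.6. Proof of Corollary 6

(a) The failure event adds at most $2B$ to the expected regret. The bound $4T\tau$ then follows from (4) and Property 2(b).

Every $f'\in\mathcal F$ satisfies $\frac34(\Delta+\tau)\le\Delta'+\tau\le\frac54(\Delta+\tau)$, as in (11). If $m$ is feasible for $\Gamma_{430B}(f,\tau)$, then $\frac{16}9m$ is feasible for $\Gamma_{320B}(f',\tau)$, because $320\le\frac34\cdot430$. Thus $\Gamma_{320B}(f',\tau)\le\frac{20}9\Gamma$. Now apply (5) with $\rho_t=0$.

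(b) Apply Theorem 5 with $b=430B$ and $a=1/860$. Then $f'\in\mathcal F$, and all the alternatives $g$ have norm at most $1300B$. Fixing the collaborators' behavior to be the one they use at $f'$ gives a policy that meets the hypothesis. Finally, use $1/\tau\le\sqrt T$. ∎

### S.7. Proofs of Propositions 7 and 8

The space $\mathcal H$ is the Sobolev space of order $\nu+D/2$, with an equivalent norm (see Kanagawa et al. 2018). We use two standard consequences.

- For $h\in\mathcal H$ and a cube in $\mathcal X$ of side $r$, some polynomial of degree at most $\lceil\nu+D/2\rceil$ is uniformly within $Cr^\nu\|h\|$ of $h$ on that cube. This follows from the Bramble–Hilbert lemma (Dupont and Scott 1980), Sobolev embedding and scaling.
- For a fixed smooth, compactly supported $\psi$ and $r\le1$, we have $\|\psi((\cdot-y)/r)\|\le Cr^{-\nu}$.

Fix such a $\psi\ge0$, supported in the unit ball, with $\psi(x)=1-|x|^2$ for $|x|\le1/2$ and $\psi\le3/4$ elsewhere.

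*Proposition 7, upper bound.* For each $s$ in the sum, divide $\mathcal X$ into closed cubes of side $r$ comparable to $c_0s^{1/\nu}$, where $c_0$ is a small constant. At most $CM_f(s)$ cubes meet $\{\Delta\le s\}$. Let $Y$ be the intersection of one of them with this set.

The polynomials above, restricted to $Y$, form a space whose dimension is at most a constant $j$. Choose nodes $z_i\in Y$ that maximize the absolute Vandermonde determinant of a basis. By Cramer's rule, $\sup_Y|P|\le\sum_i|P(z_i)|$ for every such polynomial $P$. Hence
$$\sup_Y|h|\le\sum_i|h(z_i)|+C(j+1)r^\nu\|h\|.$$
Place mass $16j/s^2$ at each node. For small $c_0$, both terms on the right are at most $s/4$ for every $h$ admitted in (1). Thus $\sigma_{b,m}\le s/2$ on $Y$, at cost at most $C/s$.

Every $x$ has a level $s$ with $\Delta(x)\le s\le2(\Delta(x)+\epsilon)$. The sum of these allocations is therefore feasible.

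*Proposition 7, lower bound.* Let $m$ be feasible for $(b/2,s)$ and let $\Delta(y)\le s$. Take $h=4s\,\psi((\cdot-y)/r)$, with $r=Cs^{1/\nu}\le1$ chosen so that $\|h\|\le b/2$. Let $U$ be the ball of radius $r$ around $y$. By (1),
$$16s^2\le4s^2\big(1+16s^2m(U)\big),$$
so $m(U)\ge3/(16s^2)$. There are at least $cM_f(s)$ disjoint balls of this kind. Hence $\Gamma_{b/2}(f,s)\ge cM_f(s)/s$, and Property 2(a) completes the proof. ∎

*Proposition 8.* Let $\bar x$ be the center of $\mathcal X$ and $f_0=-2\omega|x-\bar x|^2$, with $\omega$ small enough that $\|f_0\|\le B/2$. Put $s=\frac12\sqrt{M/T}$. Choose $r=Cs^{1/\nu}$ so that every translate of $s\psi(\cdot/r)$ has norm at most $B/2$.

For large $T$, the ball $\{2\omega|x-\bar x|^2\le s/8\}$ lies in $\mathcal X$ and contains order $s^{-\zeta}$ disjoint balls of radius $r$. The condition on $M$ lets us choose $M$ of them, say $U_i$ with centers $y_i$. Let $f_i=f_0+s\psi((\cdot-y_i)/r)$.

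We have $\max f_i\ge7s/8$, so the maximizer $x^*$ of $f_i$ lies in $\{|x-y_i|\le r/2\}$. On that ball $f_i$ is $4\omega$-strongly concave, which gives the required growth. Outside it, the gap is at least
$$s/8+2\omega|x-\bar x|^2\ge2\omega\big(|x^*-\bar x|^2+|x-\bar x|^2\big)\ge\omega|x-x^*|^2.$$
Thus $f_i\in\mathcal Q$. Outside $U_i$, its gap is at least $7s/8$.

We finish with the averaging argument of Auer et al. (2002). Let $T_i$ count the rounds in $U_i$. Pinsker's inequality gives
$$\mathbb E_{f_i}T_i\le\mathbb E_{f_0}T_i+\tfrac12Ts\sqrt{\mathbb E_{f_0}T_i}.$$
The average over $i$ is at most $T/M+\frac12Ts\sqrt{T/M}\le3T/4$. So for some $i$ the expected regret is at least $\frac7{32}sT=\frac7{64}\sqrt{MT}$. ∎
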